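# Fair Exploration in Finite Time: Optimal Rates for the Nash Bargaining Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several groups share a bandit problem, Nash bargaining prescribes how much regret each should bear. Baek and Farias gave policies for this division whose guarantees hold as the horizon $T$ tends to infinity, with no rate. We determine how quickly the division can be reached. A single anytime policy comes within $O((\log T)^{-1/2})$ of the optimal Nash social welfare, in both grouped $K$-armed and grouped linear contextual bandits. It allows tied arms and needs no uniqueness or continuity of the optimal allocation. Each group's regret exceeds its Nash share by $O((\log T)^{1/2})$ in the $K$-armed model and by $O((\log T)^{3/4})$ in the linear model. All three rates are optimal in the worst case among policies with polylogarithmic gap-dependent regret.

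**Keywords:** bandits; fairness; Nash bargaining solution; finite-time analysis; lower bounds

## 1. Introduction

A learner that serves several populations must decide which of them will try the uncertain actions. In an adaptive clinical trial these are groups of patients, and on an advertising platform they are groups of advertisers. Trials and campaigns end, so a group that agrees to share the cost of learning will want to know how far it can be from its agreed share when the experiment stops. We answer this question.

### 1.1. Bargaining over a Finite Horizon

Baek and Farias (2021), henceforth BF, measure a group's gain by the regret it saves relative to learning alone. A *Nash solution* is a policy that maximizes the product of the asymptotic gains. Their main theorem states that the policy PF-UCB is a Nash solution for $K$-armed bandits with distinct means. For linear contextual bandits they obtain the same conclusion for a second policy, PF-OAM, assuming that optimal arms are unique and that the optimal allocation is unique, finite and continuous. Both results leave an unspecified $o(\log T)$ term in each group's regret. BF list a finite-time theory, and the attainability of the Kalai–Smorodinsky solution, as open directions.

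### 1.2. Contributions

- *A Finite-Time Nash Solution:* We give one policy, NQ-UCB, that is a Nash solution for every instance of both models, with explicit error bounds (Theorems 2 and 3). In the $K$-armed model, a group's error depends only logarithmically on the arrival probabilities and on the gaps of other groups.
- *Optimality of the Rates:* We prove matching lower bounds for welfare and for group regret (Theorems 1 and 4). They separate the two models: individual shares are harder to deliver in linear bandits.
- *Stability of the Bargain:* We show that $K$-armed Nash gains are Lipschitz in the gaps, in relative terms, with a constant that depends only on the number of groups (Proposition 3). The allocations that produce these gains can be discontinuous.
- *Other Axioms:* The same policy template attains the Kalai–Smorodinsky solution (Proposition 4).

| | BF | This paper (worst-case optimal) |
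|---|---|---|
| Shortfall in Nash welfare, both models | $o(1)$ | $\Theta((\log T)^{-1/2})$ |
| Excess group regret, $K$-armed | $o(\log T)$ | $\Theta((\log T)^{1/2})$ |
| Excess group regret, linear | $o(\log T)$, under the assumptions above | $\Theta((\log T)^{3/4})$ |

### 1.3. Simple Instance

The following instance shows the main obstacle.

**Example 1 (a cycle of three groups).** Name each arm by its mean. Group 1 has arms $\{7,4,3\}$, group 2 has $\{10,4,1\}$, and group 3 has $\{19,10,3,1\}$. Total regret is smallest when group 1 explores arms 4 and 3 and group 2 explores arm 1. Suppose instead that, per unit of $\log T$, group 2 takes over $x_1$ pulls of arm 4, and group 3 takes over $x_2$ pulls of arm 1 and $x_3$ pulls of arm 3. The gains, defined in Section 2, are
$$v_1=3x_1+4x_3,\qquad v_2=\tfrac13-6x_1+9x_2,\qquad v_3=\tfrac{11}{24}-18x_2-16x_3 .$$
Since $4v_1+2v_2+v_3=9/8$, their product is largest at $(3/32,\,3/16,\,3/8)$. Every $x_3\in[0,1/192]$ extends to a feasible allocation with these gains.

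Group 3 can thus help group 1 directly or through group 2, and the two routes are equally efficient. An arbitrarily small change in the mean of arm 3 breaks the tie, and the optimal allocation jumps to one end of the segment. A good policy learns that mean only to accuracy $(\log T)^{-1/2}$, so it must sometimes choose the wrong route.

### 1.4. Related Literature

The model, the disagreement point and the welfare criterion are due to BF, whose experiments also plot a finite-time welfare. The closest later work is that of Blanchard and Goyal (2025). They give finite-time bounds for grouped bandits under a different objective, the largest group regret, and these are tight up to logarithmic factors. Nash gains are differences of leading constants, so we need finer control. Work on Nash regret (Barman et al. 2023, Sarkar et al. 2026) takes a geometric mean across rounds and addresses another question.

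Following a plug-in solution of the program of Graves and Lai (1997) is a standard way to minimize total regret (Lattimore and Szepesvári 2017, Combes et al. 2017, Hao et al. 2020). Tirinzoni et al. (2020) give a finite-time bound of this kind for contextual linear bandits with unique optimal arms. These results do not control how regret is divided.

We borrow several ideas. Tracking the running *sum* of plug-in allocations is due to Garivier and Kaufmann (2016), and Degenne and Koolen (2019) observed that it tolerates a convex set of optimal allocations. Our confidence bound follows Garivier and Cappé (2011) and Magureanu et al. (2014). Our regular policies adapt the uniformly super-fast convergent strategies of Garivier et al. (2019), who derive second-order lower bounds on expected pulls. That kinks obstruct estimation is familiar in econometrics (Hirano and Porter 2012). Megiddo and Vazirani (2007) study continuity of prices and allocations in linear Fisher markets, and Proposition 3 is a quantitative result in that spirit.

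### 1.5. Roadmap of Paper

Section 2 sets up the framework. Section 3 shows what cannot be achieved. Section 4 presents the policy and the $K$-armed guarantee, and Section 5 treats linear contextual bandits. Section 6 discusses other axioms and open questions. Three longer proofs appear in the appendices.

## 2. A Finite-Time Bargaining Framework

Throughout, $T\ge3$, $L=\log T$, and $C$ denotes an absolute constant that may change from line to line.

### 2.1. Grouped Bandit Model

There are $G$ groups and a set $\mathcal A\subset\mathbb R^d$ of $K$ arms. Each of finitely many contexts $m$ belongs to one group and has an action set $\mathcal A(m)$ and a probability $p_m\ge p_{\min}>0$. A context common to several groups is listed once for each, and every arm is available in some context. At time $t$ a context is drawn independently, the learner pulls an available arm $A_t$, and it observes a $\mathrm{Normal}(\mu(A_t),1)$ reward. Here $\mu(a)=\langle a,\theta\rangle$, and $\theta\in\mathbb R^d$ is unknown.

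Let $\Delta(m,a)=\max_{b\in\mathcal A(m)}\mu(b)-\mu(a)$. A pair $(m,a)$ is *suboptimal* if its gap is positive, and $\Delta_{\min},\Delta_{\max}$ are the extreme positive gaps. (If there are none, regret is zero.) Let $R^g_T$ be the expected sum of the gaps incurred by group $g$ up to time $T$, and let $R_T=\sum_gR_T^g$.

The *grouped $K$-armed bandit* is the case in which the arms are the standard basis vectors and each group has one context. We then write $\Delta_g(a)$ for the gaps.

### 2.2. Plans and Nash Gains

A *gap table* is any nonnegative array $\Delta(m,a)$. Let $\mathcal A_0$ be the set of arms with gap zero in some context; these can be sampled for free. For an array $x\ge0$, define
$$I_x(a)=\inf\Big\{\sum_{m,b}x(m,b)\langle z,b\rangle^2:\ \langle z,a\rangle=1,\ z\perp\mathcal A_0\Big\},\qquad\inf\emptyset=\infty .$$
This function of $x$ is monotone, homogeneous and superadditive. A *plan* is an array $x\ge0$, supported on suboptimal pairs, such that
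$$I_x(a)\ge 2/\Delta(m,a)^2\quad\text{for every suboptimal }(m,a).$$
Let $\mathrm{cost}_g(x)$ be the sum of $\Delta(m,a)x(m,a)$ over the pairs of group $g$. The disagreement value $r_g$ is the least cost of a plan for the table restricted to the contexts of $g$. The *gain* of $g$ under $x$ is $r_g-\mathrm{cost}_g(x)$. Since $x=2/\Delta^2$ is always a plan,
$$r_g\le\sum\frac2{\Delta(m,a)}\le D_g:=\sum\Big(\frac2{\Delta(m,a)}+\Delta(m,a)\Big),$$
where the sums run over the suboptimal pairs of $g$.

The plans with nonnegative gains form a compact convex set. It contains the sum of the groups' optimal stand-alone plans. A *Nash plan* maximizes over this set the product of the gains of those groups that can gain at all. Its gain vector $u$ is unique. We put $Y^*=\sum_g\log u_g$, with $\log v=-\infty$ for $v\le0$.

Two tables are *$\eta$-close* if they have the same zeros and their other entries agree within a factor $e^{\eta}$. Multiplying a plan for one table by $e^{2\eta}$ gives a plan for the other, so their disagreement values agree within a factor $e^{3\eta}$. This gives the following.

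**Fact 1.** Let two tables be $\eta$-close, with $\eta\le1/5$. If $x$ has gains $v\ge0$ under one, then $e^{2\eta}x$ is a plan for the other with gains at least $v_g-C\eta r_g$.

In the $K$-armed model, put $J^g(a)=2/\Delta_g(a)^2$ and, for $a\notin\mathcal A_0$, $J(a)=\max_gJ^g(a)$. A plan must give each such arm $J(a)$ pulls in total, and a Nash plan makes no other pulls. It is therefore described by a *split* $q$, in which group $g$ supplies the fraction $q^g(a)$ of these pulls. The gains of a split are
$$v_g(q)=\sum_{a:\Delta_g(a)>0}\frac2{\Delta_g(a)}-\sum_{a\notin\mathcal A_0}q^g(a)\Delta_g(a)J(a).$$
So $Y^*$ is the value of the program in BF.

### 2.3. Finite-Time Gains and Regular Policies

Define
$$U^g_T=r_g-R^g_T/L,\qquad SW_T=\sum_g\log U_T^g .$$
The welfare of BF is $SW=\sum_g\log\liminf_TU^g_T$. A policy is *consistent* if $R_T=o(T^b)$ for all $\theta$ and all $b>0$. It is a Nash solution if it maximizes $SW$ among consistent policies at every $\theta$.

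Consistency imposes nothing at any given horizon, so lower bounds on rates require a quantitative version. We call a policy *$\nu$-regular* if
$$R_T\le\big((2+\Delta_{\max}+1/\Delta_{\min})\,L\big)^\nu\quad\text{for all }\theta\text{ and }T,$$
and *regular* if this holds for some $\nu$. Any policy with a standard gap-dependent logarithmic bound is regular, and so is ours.

## 3. Limits on Achievable Fairness

### 3.1. Upper Bound on Nash Social Welfare

We use the following form of the change-of-measure argument of Lai and Robbins (1985). It is proved in Appendix A.

**Lemma 1.** Suppose some context has no arm that is optimal under both $\theta$ and $\theta+z$. Let $Z_T=\frac12\sum_{t\le T}\langle z,A_t\rangle^2$.

(a) Every consistent policy satisfies $\liminf_T\mathbb E_\theta Z_T/L\ge1$.

(b) Suppose all positive gaps under $\theta$ and $\theta+z$ lie in $[L^{-2},L]$. Then every $\nu$-regular policy satisfies
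$$\mathbb E_\theta Z_T\ge L-O(\log L),\qquad\mathbb E_\theta(L-Z_T)^+=O(\sqrt L),$$
with constants that depend only on $\nu$ and $p_{\min}$.

The first consequence is the welfare bound of BF, without their continuity assumption.

**Proposition 1.** Every consistent policy satisfies $SW\le Y^*$ at every $\theta$.

*Proof.* We may assume $SW>-\infty$, so that $R_T=O(L)$. Along a subsequence, the expected numbers of pulls of suboptimal pairs, divided by $L$, converge to some $x$. Fix a suboptimal $(m,a)$ and a vector $z\perp\mathcal A_0$ with $\langle z,a\rangle=1$. Apply Lemma 1(a) to $(\Delta(m,a)+\varepsilon)z$ and let $\varepsilon\downarrow0$. This gives $\sum x(m',b)\langle z,b\rangle^2\ge2/\Delta(m,a)^2$. Hence $x$ is a plan, and $\liminf_TU_T^g\le r_g-\mathrm{cost}_g(x)$ for every $g$. ∎

### 3.2. The Bound Cannot Be Approached Quickly

**Theorem 1.** Consider a $K$-armed instance $\theta^0$ with distinct means and finite $Y^*$. Let $a_0\notin\mathcal A_0$, and let $\theta^\varepsilon$ add $\varepsilon$ to the mean of $a_0$. Suppose $Y^*(\theta^\varepsilon)$ is not differentiable at $\varepsilon=0$. Then there are $b,c>0$ such that, for every regular policy and all large $T$,
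$$SW_T\le Y^*-c/\sqrt{\log T}$$
at one of the two parameters $\theta^{\pm b/\sqrt L}$. Example 1 satisfies the hypothesis.

In particular, at one of these parameters some group has $R_T^g\ge(r_g-u_g)L+\Omega(\sqrt L)$.

*Proof.* Let $\Phi(q,\varepsilon)=\sum_g\log v_g(q)$, computed at $\theta^\varepsilon$, and let $\dot\Phi(q)=\partial_\varepsilon\Phi(q,0)$. On any set of splits whose gains are bounded away from zero, $\dot\Phi$ is Lipschitz and
$$\Phi(q,\varepsilon)=\Phi(q,0)+\varepsilon\dot\Phi(q)+O(\varepsilon^2).$$
By Danskin's theorem, the one-sided derivatives of $Y^*=\max_q\Phi$ are the largest and smallest values of $\dot\Phi$ over Nash splits. Let $\Gamma>0$ be their difference. Then
$$Y^*(\theta^\varepsilon)+Y^*(\theta^{-\varepsilon})\ge2Y^*(\theta^0)+\Gamma\varepsilon-O(\varepsilon^2).\tag{1}$$

Take $\varepsilon=b/\sqrt L$. Suppose that, along an infinite sequence of horizons, $SW_T>Y^*-\Gamma\varepsilon/5$ at both $\theta^{\pm\varepsilon}$. Since $U^g_T\le r_g$, every $U_T^g$ is eventually bounded below by a positive constant that does not depend on $b$ or on the policy.

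*The total number of pulls concentrates.* Work at either parameter. For $a\notin\mathcal A_0$, let $X_a^g$ be the number of pulls of $a$ by $g$, divided by $L$, and let $X_a=\sum_gX^g_a$. Apply Lemma 1(b), raising the mean of $a$ by $\min_g\Delta_g(a)+1/L$. This gives
$$\mathbb EX_a\ge J(a)-O(\log L/L),\qquad\mathbb E(J(a)-X_a)^+\to0 .$$
Define the split $q^g(a)=\mathbb EX_a^g/\mathbb EX_a$. Then
$$U_T^g\le v_g(q)-\sum_{a\notin\mathcal A_0}q^g(a)\Delta_g(a)\big(\mathbb EX_a-J(a)\big).\tag{2}$$
If $\mathbb EX_a-J(a)$ exceeded a positive constant infinitely often, (2) would put $SW_T$ below $Y^*$ by a constant. Hence $\mathbb E|X_a-J(a)|\to0$.

*The two splits are close.* Call them $q_+$ and $q_-$, and let $J_0(a)$ be the value of $J(a)$ at $\theta^0$. By the previous step, the $[0,1]$-valued statistic $\min\{X_a^g/J_0(a),1\}$ has mean $q^g_\pm(a)+o(1)$ under $\theta^{\pm\varepsilon}$. The KL divergence between the two laws of the history is $2\varepsilon^2L\,\mathbb EX_{a_0}=2b^2J_0(a_0)+o(1)$. Pinsker's inequality gives $\|q_+-q_-\|_\infty\le b\sqrt{J_0(a_0)}+o(1)$.

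*Conclusion.* By (2), and because $\log L/L=o(\varepsilon)$, the two welfares sum to at most
$$\Phi(q_+,\varepsilon)+\Phi(q_-,-\varepsilon)+o(\varepsilon)\le2Y^*(\theta^0)+C'b\varepsilon+o(\varepsilon),$$
where $C'$ depends only on $\theta^0$. For $b\le\Gamma/(2C')$ this contradicts (1) and our supposition.

*The example.* Let $a_0$ be arm 3. The only part of $\sum_gv_g(q)/u_g$ that depends on both $q$ and $\varepsilon$ is
$$-q^3(a_0)J(a_0)\Big(\frac{16-\varepsilon}{3/8}-\frac{4-\varepsilon}{3/32}\Big)=-8\varepsilon\,q^3(a_0)J(a_0).$$
On the segment of Nash splits, $\dot\Phi$ is therefore a constant minus $8x_3$. So $\Gamma=1/24$. ∎

**Remark 1 (Continuity of the split).** If some selection of Nash splits were continuous at $\varepsilon=0$, the expansion of $\Phi$ would make $Y^*$ differentiable there. So no selection is continuous in Example 1. Dividing the means by 20 places the example in the class of BF without changing the splits. Proposition 3 in the arXiv version of BF, which asserts continuity of the minimum-norm split and is used in their analysis of PF-UCB, therefore fails at this instance. We make no claim about the behavior of PF-UCB there. Our proofs do not rely on theirs.

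## 4. The Nash Solution in Finite Time

### 4.1. The Policy: NQ-UCB

Each time $\log t$ grows by one, Nash-Quota UCB computes a Nash plan for the estimated gaps and adds it to a list of quotas. Earlier plans are never revised. When no quota is outstanding, the policy acts optimistically.

Let $N_t(b)$ and $\bar Y_t(b)$ be the number of pulls and the average reward of arm $b$ before time $t$. Define
$$\sigma_t(a)^2=\min\Big\{\sum_b\frac{w_b^2}{N_t(b)}:\ \sum_bw_bb=a\Big\},\qquad\hat\mu_t(a)=\sum_bw_b\bar Y_t(b),$$
where the sums run over arms already pulled and $w$ is the minimizer. These are the least-squares variance and estimate. If no such $w$ exists, set $\sigma_t(a)=\infty$ and $\hat\mu_t(a)=0$.

Let $\ell=1$ if the arms are linearly independent, and $\ell=K$ otherwise. Set $c_0=10^{-4}$ and
$$\beta_k(y)^2=2\big(1+\tfrac1k\big)\big(\ell\log(4k^2)+(\sqrt\ell+\sqrt y)^2\big),\qquad\beta_k=\beta_k(k+2\log k),\qquad\rho_k=\tfrac{\sqrt k}{20}.$$
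Phase $k\ge1$ consists of the times $e^{k-1}\le t<e^k$.

1. **Estimate.** At the start of phase $k$, compute
$$\Delta^\pm(m,a)=\max_{b\in\mathcal A(m)}\big(\hat\mu(b)\pm\rho_k\sigma(b)\big)-\big(\hat\mu(a)\mp\rho_k\sigma(a)\big).$$
If $\Delta^->0$ and $\Delta^+\le2\Delta^-$, let $\hat\Delta_k(m,a)=\max_{b\in\mathcal A(m)}\hat\mu(b)-\hat\mu(a)$. Otherwise let $\hat\Delta_k(m,a)=0$.
2. **Plan.** Let $x_k$ be a Nash plan for $\hat\Delta_k$. Replace it by zero if $\beta_k(2c_0k+\log K)>\rho_k$ or if some entry exceeds $e^{c_0k}$.
3. **Pull.** When context $m$ arrives, look for an arm $a$ such that $(m,a)$ has had fewer than $\sum_{j\le k}x_j(m,a)$ *quota pulls*. If there is one, make a quota pull of it. Otherwise make an *optimistic pull* of an available arm that maximizes $\hat\mu_t(a)+\beta_k\sigma_t(a)$.

The policy needs neither $T$ nor the arrival probabilities, and it plans only $O(\log T)$ times.

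### 4.2. Main Result

Let $\chi\ge1$ be the largest absolute coefficient that occurs when an arm is written as a combination of linearly independent arms. Put
$$H=\frac{3K\chi(1+\Delta_{\max})(1+1/\Delta_{\min})}{p_{\min}},\qquad B_T=\sqrt{\ell\,\log(K\log H)\,L}+\ell\log H .$$
In the $K$-armed model, $\chi=\ell=1$.

**Theorem 2.** For every grouped $K$-armed instance, every group $g$ and every $T\ge3$, NQ-UCB satisfies
$$R_T^g\le(r_g-u_g)\log T+C\,(D_g+Gu_g)\Big(\sqrt{\log(K\log H)\,\log T}+\log H\Big).$$

The proof has two parts. The first, proved in Appendix B, says that the policy delivers the average of the gains it planned. It holds in the general linear model.

**Proposition 2.** Let $n=\lfloor L\rfloor+1$. There are random numbers $\eta_k$ and random vectors $\hat u_k$, for $k\le n$, with the following properties.

(i) Either $\eta_k=1$ and $\hat u_k=0$, or else $\eta_k\le1/5$, the table $\hat\Delta_k$ is $\eta_k$-close to $\Delta$, and $\hat u_k$ is the gain vector of the plan chosen for $\hat\Delta_k$.

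(ii) $\sum_{k\le n}\mathbb E\eta_k\le CB_T$.

(iii) With $\bar v=\frac1n\sum_{k\le n}\mathbb E\hat u_k$, every group satisfies $R_T^g\le(r_g-\bar v_g)L+CD_gB_T$.

The same holds if step 2 uses any other measurable rule that returns a plan with nonnegative gains.

Since $\bar v\ge0$, NQ-UCB is $\nu$-regular for some $\nu$ that depends only on $K$, $\chi$ and $p_{\min}$. The second part says that the planned gains are nearly correct.

**Proposition 3.** Let $\Delta$ and $\hat\Delta$ be $\eta$-close $K$-armed tables, with $\eta\le1/5$ and Nash gains $u$ and $\hat u$. Then $\hat u_g\ge(1-CG\eta)u_g$ for every $g$.

*Proof of Theorem 2.* Proposition 3 and parts (i) and (ii) of Proposition 2 give $\bar v_g\ge(1-CGB_T/n)u_g$. Substitute this into (iii). ∎

### 4.3. Stability of the Nash Gains

*Proof of Proposition 3.* A group that shares none of its suboptimal arms has gain zero under every split, for both tables. We leave such groups out, keeping $\mathcal A_0$ fixed. Every other group has a positive gain under the split $q^g(a)\propto J^g(a)$, so $u,\hat u>0$.

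Let $q$ and $\hat q$ be Nash splits for the two tables. Moving pulls of an arm from $g$ to $h$ cannot raise the objective, so
$$q^g(a)>0\ \Longrightarrow\ \frac{\Delta_g(a)}{u_g}\le\frac{\Delta_h(a)}{u_h}\quad\text{for every $h$ with access to $a$}.\tag{3}$$
The same holds for the hatted quantities.

*Step 1: transfers are not much larger than gains.* Order the groups by increasing optimal mean under $\Delta$. The *owner* of $a\notin\mathcal A_0$ is the first group with access to it, and it attains the maximum in $J(a)$. Write $u_g=\mathrm{free}_g+\mathrm{in}_g-\mathrm{out}_g$, where

- $\mathrm{free}_g$ is the sum of $2/\Delta_g(a)$ over the suboptimal arms that $g$ does not own;
- $\mathrm{in}_g$ is the sum of $(1-q^g(a))\Delta_g(a)J^g(a)$ over the arms that $g$ owns;
- $\mathrm{out}_g$ is the sum of $q^g(a)\Delta_g(a)J(a)$ over the arms owned by others.

A share taken by a non-owner $h$ contributes to $\mathrm{out}_h/u_h$. By (3), it contributes at least as much to $\mathrm{in}_o/u_o$, where $o$ is the owner, who precedes $h$. Now sum the identity $1=(\mathrm{free}_h+\mathrm{in}_h-\mathrm{out}_h)/u_h$, first over all groups and then over the groups that precede $g$. This gives the first two of the following bounds, and the third follows from the second:
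$$\sum_h\frac{\mathrm{free}_h}{u_h}\le G,\qquad\mathrm{out}_g\le(G-1)u_g,\qquad\mathrm{free}_g+\mathrm{in}_g\le Gu_g.\tag{4}$$

*Step 2: the split $q$ remains good under $\hat\Delta$.* Keep $q$ and the owners fixed, and compute the gain $\hat v_g(q)$ under $\hat\Delta$. Each of the three sums changes by a factor of at most $e^{3\eta}$. By (4), this costs at most $CG\eta u_g$.

For each arm $a$ that $g$ owns there is also a loss $q^g(a)\hat\Delta_g(a)(\hat J(a)-\hat J^g(a))\le C\eta/\Delta_g(a)$. It is nonzero only if $q^g(a)>0$ and some other group $h$ has $\hat\Delta_h(a)<\hat\Delta_g(a)$. In that case $\Delta_h(a)\le e^{2\eta}\Delta_g(a)$, and (3) gives
$$\frac1{u_g\Delta_g(a)}=\frac{\Delta_g(a)}{u_g}\cdot\frac1{\Delta_g(a)^2}\le\frac{e^{4\eta}}{u_h\Delta_h(a)}.$$
The pair $(h,a)$ appears in $\mathrm{free}_h$. So these losses total at most $C\eta u_g\sum_h\mathrm{free}_h/u_h\le CG\eta u_g$. We conclude that
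$$\hat v_g(q)\ge(1-CG\eta)u_g\quad\text{for all }g.\tag{5}$$

*Step 3: the groups that lose most do no additional work.* Sort the ratios $y_g=\hat u_g/u_g$ in increasing order. Cut the list at the first jump by a factor greater than $e^{2\eta}$, and let $S$ be the groups before the cut. If there is no such jump, $S$ contains all groups. Then $\max_Sy\le e^{2\eta G}\min y$.

Suppose $\hat q^g(a)>0$ for some $g\in S$, and $q^h(a)>0$. Multiplying (3) by its hatted version gives $y_h/y_g\le e^{2\eta}$, so $h\in S$. Thus any arm that $S$ helps to explore under $\hat q$ is explored entirely by $S$ under $q$. Moreover, $\hat q$ uses only groups that minimize $\hat\Delta_g(a)/\hat u_g$. Hence, for every $a\notin\mathcal A_0$,
$$\sum_{g\in S}\hat q^g(a)\frac{\hat\Delta_g(a)}{\hat u_g}\le\sum_{g\in S}q^g(a)\frac{\hat\Delta_g(a)}{\hat u_g}.$$
Multiply by $\hat J(a)$, sum over $a$, and use (5):
$$|S|=\sum_{g\in S}\frac{\hat v_g(\hat q)}{\hat u_g}\ge\sum_{g\in S}\frac{\hat v_g(q)}{\hat u_g}\ge(1-CG\eta)\sum_{g\in S}\frac1{y_g}.$$
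So $\max_Sy\ge1-CG\eta$, and $\min y\ge e^{-2\eta G}(1-CG\eta)$. ∎

## 5. Extension to Grouped Linear Contextual Bandits

### 5.1. NQ-UCB Is the Nash Solution

When $Y^*$ is finite, let $\kappa=\max_gD_g/u_g\ge1$.

**Theorem 3.** NQ-UCB is a Nash solution for grouped linear contextual bandits: it is consistent, and $SW=Y^*$ at every $\theta$. Moreover, if $Y^*$ is finite and $L\ge CG\kappa B_T$, then
$$SW_T\ge Y^*-\frac{CG\kappa B_T}{L},\qquad R_T^g\le(r_g-u_g)L+Cu_g\sqrt{G\kappa B_TL}\quad\text{for all }g.$$

Since $B_T=O(\sqrt L)$, the two errors are $O(L^{-1/2})$ and $O(L^{3/4})$.

*Proof.* Consistency follows from Proposition 2. If $Y^*=-\infty$, Proposition 1 leaves nothing more to prove, so assume $Y^*$ is finite. We claim that, for every $k$,
$$\Big(\prod_g\frac{\hat u_{k,g}}{u_g}\Big)^{1/G}\ge1-C\kappa\eta_k,\qquad\frac1G\sum_g\frac{\hat u_{k,g}}{u_g}\le1+C\kappa\eta_k.$$
Both bounds are trivial if $\eta_k=1$. For the first we may assume $C\kappa\eta_k<1$. Fact 1 turns the true Nash plan into a plan for $\hat\Delta_k$ with gains at least $(1-C\kappa\eta_k)u>0$, and $\hat u_k$ has at least as large a product. For the second, first-order optimality of $u$ gives $\sum_gv_g/u_g\le G$ for the gains $v$ of any true plan. Apply this to $e^{2\eta_k}x_k$ and use Fact 1.

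Let $s_g=\bar v_g/u_g$ and $\delta=C\kappa B_T/L$. The geometric mean is concave, so Proposition 2(ii) shows that $s$ has geometric mean at least $1-\delta$ and arithmetic mean at most $1+\delta$. The hypothesis on $L$ makes $G\delta$ small, and therefore
$$\sum_g(s_g-1-\log s_g)\le3G\delta .$$
Every term is nonnegative, so $|s_g-1|\le C\sqrt{G\delta}\le1/2$. Proposition 2(iii) gives $U_T^g/u_g\ge s_g-\delta$, which proves the regret bound. It also gives
$$SW_T-Y^*\ge\sum_g\log s_g-CG\delta\ge-CG\delta .$$
Finally, $\liminf_TU_T^g\ge u_g$ for all $g$, so $SW=Y^*$ by Proposition 1. ∎

### 5.2. The Exponent 3/4 Is Necessary

The welfare rate in Theorem 3 is optimal by Theorem 1. The rate for individual groups is slower than in Theorem 2, and this too is unavoidable.

**Theorem 4.** For every $\nu$ there is $c>0$ with the following property. For every large $T$ there are a linear problem with three groups and three values of $\theta$, at which $H$ and $\kappa$ are bounded by an absolute constant, such that every $\nu$-regular policy has
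$$R_T^g\ge(r_g-u_g)\log T+c(\log T)^{3/4}$$
for some group at one of the three values.

In the construction, two information constraints cross at an angle of order $L^{-1/4}$, and the Nash plan sits at the crossing. A change of $L^{-1/2}$ in $\theta$, too small to detect reliably, then moves the gains by order $L^{-1/4}$. The proof is in Appendix C.

## 6. Discussion and Conclusion

### 6.1. Alternative Fairness Notions

Let $s^*_g$ be the largest gain of group $g$ over plans with nonnegative gains. The solution of Kalai and Smorodinsky (1975) is $u^{KS}=t^*s^*$, where $t^*\in[0,1]$ is the largest number for which some plan has gains at least $t^*s^*$.

**Proposition 4.** Suppose step 2 of NQ-UCB chooses such a plan for $\hat\Delta_k$. At every linear instance with finite $Y^*$,
$$R_T^g\le(r_g-u_g^{KS})L+C\kappa D_gB_T\quad\text{for all $g$ and $T$}.$$

*Proof.* By Proposition 2, it suffices to show that an $\eta$-close table has $\hat u^{KS}\ge(1-C\kappa\eta)u^{KS}$. We may assume $\kappa\eta$ is small. By Fact 1, both tables then have a plan with gains at least $u/2$. Take any plan with gains $v\ge0$ for one table, mix in that plan with weight $C\kappa\eta$, and apply Fact 1. The result is a plan for the other table with gains at least $(1-C\kappa\eta)v$. Hence $\hat s^*_g/s^*_g=1+O(\kappa\eta)$ and $\hat t^*\ge(1-C\kappa\eta)t^*$. ∎

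### 6.2. Conclusion and Future Directions

Accumulating plug-in plans and covering the shortfall optimistically attains the Nash solution at the best possible worst-case rate. Several questions remain. The optimality we prove concerns the horizon: we do not know whether the factor $G$ in Theorem 2 is needed, and we have not tuned the absolute constants. Our lower bounds hold near particular instances, so faster rates may be possible elsewhere. Finally, the arms in Theorem 4 vary with $T$, and its action sets do not span $\mathbb R^d$. It is open whether the exponent $3/4$ occurs for one fixed set of arms.

## Appendix A. Proof of Lemma 1

Let $m$ be the context in the statement. Let $E$ be the event that, in at least $p_mT/4$ rounds, context $m$ arrives and a $\theta$-optimal arm is pulled. On $E^c$, either $m$ arrives fewer than $p_mT/2$ times or it makes at least $p_mT/4$ pulls that are suboptimal under $\theta$. On $E$, it makes at least $p_mT/4$ pulls that are suboptimal under $\theta+z$.

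Put $\pi_T=\Pr_\theta(E^c)+\Pr_{\theta+z}(E)$. By the Chernoff and Markov inequalities, $\pi_T\le T^{-1+o(1)}$ in case (a) and $\pi_T\le L^{O(1)}/T$ in case (b).

The log-likelihood ratio of $\theta$ against $\theta+z$ is $Z_T+M_T$, where $M_T=-\sum_t\langle z,A_t\rangle\epsilon_t$ and $\epsilon_t$ is the reward noise under $\theta$. The KL divergence is thus $\mathbb E_\theta Z_T$. The Bretagnolle–Huber inequality $\pi_T\ge\frac12e^{-\mathrm{KL}}$ gives both bounds on $\mathbb E_\theta Z_T$.

For the last bound, take $y=L-C'\log L$ with $C'$ large. Changing measure gives
$$\Pr\nolimits_\theta(Z_T+M_T\le y)\le\Pr\nolimits_\theta(E^c)+e^y\Pr\nolimits_{\theta+z}(E)\le1/L$$
for large $T$. Let $M'=-\sum_t\langle z,A_t\rangle\epsilon_t\mathbf 1(Z_t\le L)$. Since $Z_t$ is known before $\epsilon_t$ is drawn, $\mathbb E(M')^2\le2L$. On $\{Z_T\le L\}$ we have $M'=M_T$. Therefore
$$\mathbb E_\theta(L-Z_T)^+\le1+C'\log L+\sqrt{2L}.\qquad∎$$

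## Appendix B. Proof of Proposition 2

### B.1. Preliminaries

Let $S_j(b)$ be the sum of the noise in the first $j$ rewards of arm $b$. These are independent Gaussian random walks. We use the standard maximal inequalities
$$\Pr\Big(\max_{j\le N}|S_j|\ge y\sqrt N\Big)\le2e^{-y^2/2},\qquad\Pr\Big(\sup_{j\ge N}|S_j|/j\ge y/\sqrt N\Big)\le2e^{-y^2/2}.\tag{6}$$
The estimation error is
$$\hat\mu_t(a)-\mu(a)=\sum_bw_bS_{N_t(b)}(b)/N_t(b).\tag{7}$$

**Lemma 2.** For each arm $a$, with probability at least $1-e^{-y}$, we have $|\hat\mu_t(a)-\mu(a)|\le\beta_k(y)\sigma_t(a)$ for all $t<e^k$.

*Proof.* The sum in (7) involves a fixed set of at most $\ell$ arms. By Cauchy–Schwarz, its square is at most $\sigma_t(a)^2\sum_bQ_b$, where $Q_b=\max_{1\le j<e^k}S_j(b)^2/j$. Cover $[1,e^k)$ by at most $2k^2$ intervals whose endpoints have ratio $1+1/k$. Then (6) gives
$$\Pr\big(Q_b\ge2(1+1/k)y\big)\le4k^2e^{-y}.$$
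So the independent variables $Q_b/(2+2/k)$ are each stochastically dominated by $\log(4k^2)$ plus a unit exponential. A sum of $\ell$ unit exponentials exceeds $\ell+\sqrt{2\ell y}+y$ with probability at most $e^{-y}$ (Laurent and Massart 2000, Lemma 1). This threshold is at most $(\sqrt\ell+\sqrt y)^2$. ∎

The next lemma includes the classical fact that least-squares weights are bounded uniformly in the design (Stewart 1989).

**Lemma 3.** The weights in (7) satisfy $|w_b|\le\chi$ and $|w_b|\le N_t(b)\sigma_t(a)\sigma_t(b)$. Moreover, if $I_t$ denotes $I_x$ evaluated at the pull counts before time $t$, then
$$\sigma_t(a)\le I_t(a)^{-1/2}+K\chi\max_{b\in\mathcal A_0}\sigma_t(b).$$

*Proof.* Given any representation $a=\sum_bw_bb$, consider the polyhedron of representations that have weakly the same signs and no larger support. Its vertices have linearly independent supports. Write $w$ as a convex combination $w'$ of vertices plus a recession direction. Then $w'$ represents $a$, and $|w'_b|\le\min\{|w_b|,\chi\}$. Applied to the unique minimizer, this proves the first bound.

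With $V=\sum_bN_t(b)bb^\top$, we have $w_b=N_t(b)a^\top V^+b$ and $\sigma_t(a)^2=a^\top V^+a$. The second bound follows from Cauchy–Schwarz.

The same least-squares identity in $\mathbb R^d/\operatorname{span}\mathcal A_0$ shows that $1/I_t(a)$ is the minimum of $\sum_{b\notin\mathcal A_0}w_b^2/N_t(b)$ over representations of $a$. Choose a minimizer with $|w_b|\le\chi$ and apply the triangle inequality for $\sigma_t$. ∎

### B.2. Good Phases

Let $k_0=\lceil C_0\ell\log H\rceil$, where $C_0$ is a sufficiently large absolute constant. There are at most $1/p_{\min}\le H$ contexts. Since $\ell\log k\le\ell\log\ell+\sqrt{\ell k}$,
$$\beta_k^2/2\le k+C\big(\sqrt{\ell k}+\ell\log H\big).\tag{8}$$
For $k\ge k_0$ we therefore have $\beta_k\le2\sqrt k$. In the same way, $\beta_k(2c_0k+\log K)\le\rho_k$ for $k\ge k_0$.

Let $E_k$ be the event that $|\hat\mu_t(a)-\mu(a)|\le\rho_k\sigma_t(a)$ for all arms and all $t<e^k$. By Lemma 2, $\Pr(E_k^c)\le e^{-2c_0k}$ in every phase in which $x_k$ can be nonzero.

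For $k\ge k_0$, let $\Omega_k$ be the event that $E_k$ holds and every context arrives at least $p_{\min}e^k/10$ times in phase $k-1$. That phase has length at least $e^k/5$, so a Chernoff bound gives $\Pr(\Omega_k^c)\le2e^{-2c_0k}$. The pathwise claims in this subsection are made on $\Omega_k$.

*Widths.* Up to the end of phase $k-1$, a context makes at most $K(ke^{c_0k}+1)\le p_{\min}e^k/20$ quota pulls. So each context $m$ makes at least $p_{\min}e^k/20$ optimistic pulls in phase $k-1$. In particular, all quotas issued before phase $k$ have been met.

Some arm $b$ receives more than $e^{k/2}+1$ of these optimistic pulls. At the last of them, at time $s$, we have $\sigma_s(b)\le e^{-k/4}$. Comparing indices at time $s$ gives, for every $a\in\mathcal A(m)$,
$$(\beta_{k-1}-\rho_k)\sigma_s(a)\le\Delta(m,a)+(\beta_{k-1}+\rho_k)e^{-k/4}.$$
Widths never increase, and $\beta_{k-1}\pm\rho_k\in[\sqrt k,3\sqrt k]$. So throughout phase $k$,
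$$\sigma_t(a)\le\frac{\Delta(m,a)}{\sqrt k}+3e^{-k/4}\le\frac{\Delta(m,a)+\Delta_{\min}}{\sqrt k}.\tag{9}$$

*Errors.* Define
$$\zeta_k=\max_b\sup_{j\ge1}\frac{|S_j(b)|}{\max\{\sqrt k/H,\ \sqrt j,\ j/(H\sqrt k)\}},\qquad\xi_k=\min\Big\{\frac1{20},\ 3\zeta_k\sqrt{\ell/k}\Big\}.$$
Apply (6) on $j\le k/H^2$, on $j\ge H^2k$, and on the $O(\log H)$ dyadic intervals in between. This gives $\Pr(\zeta_k\ge y)\le CK(\log H)e^{-y^2/4}$, and hence
$$\mathbb E\xi_k\le C\sqrt{\ell\log(K\log H)/k}.\tag{10}$$
From the definition, $\sqrt k\,\zeta_k$ is nondecreasing in $k$, and therefore so is $k\xi_k$.

In (7), bound $|S_j(b)|$ by $\zeta_k$ times the sum of the three terms in the maximum. By Lemma 3, Cauchy–Schwarz and (9), the three resulting sums satisfy
$$\sum_b\frac{|w_b|\sqrt k}{HN_t(b)}\le\sigma_t(a),\qquad\sum_b\frac{|w_b|}{\sqrt{N_t(b)}}\le\sqrt\ell\,\sigma_t(a),\qquad\sum_b\frac{|w_b|}{H\sqrt k}\le\frac{\Delta_{\min}}{\sqrt k}.$$
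Together with $E_k$ and (9), this shows that throughout phase $k$,
$$|\hat\mu_t(a)-\mu(a)|\le\xi_k\big(\Delta(m,a)+\Delta_{\min}\big).\tag{11}$$

*The estimated table.* By (11), the largest estimated mean in a context is within $\xi_k\Delta_{\min}$ of the largest true mean. So the plug-in gap of a suboptimal pair has relative error at most $3\xi_k$. By $E_k$ and (9), the same calculation with $1/10$ in place of $\xi_k$ gives $\Delta^\pm\in[0.7\Delta,1.3\Delta]$. Every suboptimal pair therefore passes the test in step 1. Optimal pairs have $\Delta^-\le0$ and fail it.

Thus $\hat\Delta_k$ is $4\xi_k$-close to $\Delta$. A plan with nonnegative gains for this table has entries at most $CD_g/\Delta_{\min}\le e^{c_0k}$, so the plan is not discarded.

On $\Omega_k$, set $\eta_k=4\xi_k$ and let $\hat u_k$ be the gains of $x_k$ under $\hat\Delta_k$. Otherwise, and for $k<k_0$, set $\eta_k=1$ and $\hat u_k=0$. Then (i) holds, and (ii) follows from (10) and the bound on $\Pr(\Omega_k^c)$.

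### B.3. Quota Pulls

The regret of group $g$ from quota pulls is at most $D_g+\sum_{k\le n}\mathrm{cost}_g(x_k)$, where the first term accounts for rounding. There are three cases.

- Off $E_k$, the cost of $x_k$ is at most $e^{c_0k}D_g$. The expected total of these costs is at most $CD_g$.
- On $E_k$, every positive entry of $\hat\Delta_k$ is within a factor of 2 of the true gap, since both lie in $[\Delta^-,\Delta^+]$. The plan has nonnegative gains, so its estimated cost is at most $2D_g$ and its true cost is at most $4D_g$. We use this bound when $k<k_0$ or $\Omega_k$ fails, for an expected total of at most $Ck_0D_g$.
- On $\Omega_k$, Fact 1 gives $\mathrm{cost}_g(x_k)\le r_g-\hat u_{k,g}+C\eta_kr_g$.

By (ii), the expected regret from quota pulls is at most $(r_g-\bar v_g)L+CD_gB_T$.

### B.4. Optimistic Pulls

Fix a suboptimal pair $(m,a)$ with gap $\Delta$, and an optimal arm $a^*$ of $m$. It suffices to show that the pair receives at most $C(1+B_T/\Delta^2)$ optimistic pulls in expectation. Multiplying by $\Delta$ and summing then gives $CD_gB_T$, which proves (iii).

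Call a pull in phase $k$ *faulty* if the error of $a$ or of $a^*$ exceeds $\beta_k$ times its width. By Lemma 2, the expected number of faulty pulls is at most $\sum_ke^k\cdot2e^{-k}k^{-2}\le4$.

At any other optimistic pull, $\Delta\le2\beta_k\sigma_t(a)$, so $N_t(a)\le4\beta_k^2/\Delta^2$. Phases before $k_0$ therefore contribute at most $1+Ck_0/\Delta^2$ such pulls. Later phases in which $\Omega_k$ fails contribute at most $\sum_k\Pr(\Omega_k^c)(1+16k/\Delta^2)\le C(1+1/\Delta^2)$ in expectation.

Consider the last of the remaining pulls. Say it occurs at time $t$, in phase $k\le n$, after $N$ earlier optimistic pulls of $(m,a)$. All earlier quotas have been met, so superadditivity gives
$$I_t(a)\ge N+\sum_{j=k_0}^{k-1}\mathbf 1(\Omega_j)\frac{2e^{-2\eta_j}}{\Delta^2}\ge N+\frac2{\Delta^2}\Big(k-1-2\sum_{j\le n}\eta_j\Big).\tag{12}$$
On the other hand, the index of $a$ is at least $\mu(a^*)$. By (11), Lemma 3 and (9),
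$$\Delta\le\beta_k\sigma_t(a)+2\xi_k\Delta\le\beta_kI_t(a)^{-1/2}+3K\chi\beta_ke^{-k/4}+2\xi_k\Delta .$$
The middle term on the right is at most $\Delta/k$. Rearranging and using (8),
$$\frac{\Delta^2}2I_t(a)\le\frac{\beta_k^2/2}{(1-2\xi_k-1/k)^2}\le k+C\big(\sqrt{\ell k}+\ell\log H+k\xi_k\big).\tag{13}$$
The leading terms in (12) and (13) cancel. Since $k\xi_k\le n\xi_n$,
$$N\Delta^2\le C\Big(\sqrt{\ell n}+\ell\log H+n\xi_n+\sum_{j\le n}\eta_j\Big).$$
By (10) and (ii), the right side has expectation at most $CB_T$. ∎

## Appendix C. Proof of Theorem 4

Let $h=L^{-1/2}$ and $\alpha=M\sqrt h$, where $M$ is a large absolute constant fixed in C.2. We take $T$ large throughout.

### C.1. The Instance

There are nine equally likely contexts, each with two arms. One is a *safe* arm, which is a new basis vector for each context. Let $e_1,e_2,e_3$ be three further basis vectors, and define the orthonormal pair
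$$b_+=\sqrt{\tfrac{1+\alpha}2}\,e_1+\sqrt{\tfrac{1-\alpha}2}\,e_2,\qquad b_-=\sqrt{\tfrac{1-\alpha}2}\,e_1-\sqrt{\tfrac{1+\alpha}2}\,e_2 .$$
Under the base parameter $\theta^0$, the vectors $e_1,e_2,e_3$ have mean zero. The means of the first six safe arms are chosen to produce the following gaps.

| Group | 1 | 2 | 1 | 1 | 3 | 1 |
|---|---|---|---|---|---|---|
| Second arm | $e_1$ | $e_2$ | $b_+/8$ | $b_-/8$ | $e_3$ | $e_3$ |
| Gap | 1 | 1 | 1/16 | 1/16 | 1 | 2 |

Each group has one more context, whose second arm is the safe arm of a context in this table that belongs to another group. That arm lies in $\mathcal A_0$, so it imposes no constraint on plans, while its gap $\Delta$ adds $2/\Delta$ to $r_g$.

Consider the plan in which group 1 pulls $e_1$ eight times, group 2 pulls $e_2$ eight times, and group 3 pulls $e_3$ twice. Choose the last three gaps so that this plan has gains $(100,100,50)$ at $\theta^0$. Without those contexts, $0\le r_1\le67$ and $r_2=r_3=2$, so the three gaps are bounded above and below by absolute constants. The four arms in the plane of $e_1,e_2$ are far from parallel, so $\chi$ is bounded as well.

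The three parameters are $\theta^\varepsilon=\theta^0-\varepsilon b_+$ for $\varepsilon\in\{0,h,2h\}$.

### C.2. The Nash Plan

The constraints for $b_+/8$, $b_-/8$ and $e_3$ read
$$I_x(b_+)\ge J_+:=\frac{2}{(1/2+\varepsilon)^2},\qquad I_x(b_-)\ge J_-:=8,\qquad I_x(e_3)\ge J_3:=2 .$$
We construct a candidate plan $x^*$. Group 1 pulls $e_1$ a total of $x_1$ times, group 2 pulls $e_2$ a total of $x_2$ times, and groups 1 and 3 pull $e_3$ a total of $x_3$ and $2-x_3$ times. Choose $x_1,x_2$ so that $b_{j,1}^2/x_1+b_{j,2}^2/x_2=1/J_j$ for $j=\pm$. Adding and subtracting these equations gives
$$\frac1{x_1}+\frac1{x_2}=\frac14+\frac{\varepsilon+\varepsilon^2}2,\qquad\frac1{x_1}-\frac1{x_2}=\frac{\varepsilon+\varepsilon^2}{2\alpha}.$$
With $s=\varepsilon/\alpha\le2\sqrt h/M$, we obtain $x_1=8-16s+O(h)$ and $x_2=8+16s+O(h)$. The tables are $O(h)$-close, so each $r_g$ moves by $O(h)$. The gains of $x^*$ are
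$$u_1=100+16s-2x_3+O(h),\qquad u_2=100-16s+O(h),\qquad u_3=50+x_3 .$$
Choose $x_3$ so that $u_1=2u_3$. Then
$$x_3=0\ \text{ at }\varepsilon=0,\qquad x_3=4s+O(h)=\Theta(\sqrt h)\ \text{ at }\varepsilon\in\{h,2h\},\tag{14}$$
and $x^*$ is a plan.

To certify it, let $z_j=J_j(b_{j,1}e_1/x_1+b_{j,2}e_2/x_2)$ for $j=\pm$, and let $z_3=e_3$. Put $\Lambda_j(x)=\sum x(m,a)\langle z_j,a\rangle^2$. Since $\langle z_\pm,b_\pm\rangle=1$, every plan has $\Lambda_j(x)\ge J_j$ for $j\in\{+,-,3\}$. Equality holds at $x^*$.

The vectors $(z_{\pm,1}^2,z_{\pm,2}^2)$ have coordinate ratios $\frac{1\pm\alpha}{1\mp\alpha}(1+O(s+h))$. The vector $(\Delta(e_1)/u_1,\Delta(e_2)/u_2)$ has coordinate ratio $1+O(s+h)$. Since $s+h\le3\alpha/M^2$, for large $M$ the third vector is a combination of the first two with weights $\lambda_\pm\ge0$. As $T\to\infty$, we have $z_\pm-b_\pm\to0$ and $\lambda_++\lambda_-\to1/50$. Set $\lambda_3=1/u_3=2/u_1$. Then every suboptimal pair $(m,a)$ of every group $g$ satisfies
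$$\Delta(m,a)/u_g\ge\sum_j\lambda_j\langle z_j,a\rangle^2.\tag{15}$$
Equality holds for the four pairs that define $x^*$. For $b_\pm/8$, the left side tends to $1/1600$ and the right side is at most $1/3200+o(1)$. For the last three contexts, the right side is zero.

Let $W(x)=\sum_g\mathrm{cost}_g(x)/u_g$. By (15), $W(x)\ge\sum_j\lambda_j\Lambda_j(x)$ for all $x\ge0$. So $x^*$ minimizes $W$ over plans, with value $W^*=\sum_j\lambda_jJ_j$. The gains $v$ of any plan therefore satisfy $\sum_gv_g/u_g\le3$. By the AM–GM inequality, $x^*$ is a Nash plan. In particular, $\kappa$ is bounded.

### C.3. No Policy Can Follow It

Constants may now depend on $\nu$. Suppose a $\nu$-regular policy has $R_T^g\le(r_g-u_g+\tau)L$ for all groups at all three parameters, where $\tau\ge h$. We show that $\tau=\Omega(\sqrt h)$, which proves the theorem.

Let $X$ be the array of pull counts of suboptimal pairs, divided by $L$. Let $X_3$ be its entry for group 1 and arm $e_3$. For $j\in\{+,-,3\}$, apply Lemma 1(b) with $z=(\sqrt{2/J_j}+1/L)z_j$. This shift reverses the order of the two arms in one context, leaving a gap of order $1/L$ there, and it keeps all other gaps of constant order. We obtain
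$$\mathbb E\big(J_j-\Lambda_j(X)\big)^+=O(h).\tag{16}$$

*The mean of $X_3$ is pinned down.* We have $X_3\ge\Lambda_3(X)-\mathrm{cost}_3(X)$, so $\mathbb EX_3\ge x_3-O(\tau)$. Summing (15) over groups 1 and 2 gives
$$\frac{\mathrm{cost}_1(X)}{u_1}+\frac{\mathrm{cost}_2(X)}{u_2}\ge\lambda_+\Lambda_+(X)+\lambda_-\Lambda_-(X)+\lambda_3X_3,$$
with equality at $x^*$. Taking expectations and using (16), we find at each parameter that
$$\mathbb E_\varepsilon X_3=x_3+O(\tau).\tag{17}$$

*Long explorations contribute little.* Work at $\varepsilon=h$. We have $\mathbb EW(X)\le W^*+O(\tau)$, and (16) gives $\mathbb E(W^*-W(X))^+=O(h)$. Hence $\mathbb E(W(X)-W^*)^+=O(\tau)$. Let $E=\{W(X)\le2W^*\}$. The entries of $X$ sum to $O(W(X))$, and $W(X)\le2(W(X)-W^*)$ off $E$. Therefore $\mathbb E_h[X_3\mathbf 1(E^c)]=O(\tau)$.

*Comparing the three parameters.* Let $f_\varepsilon$ be the density of the history under $\theta^\varepsilon$. For Gaussian rewards,
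$$f_h=\sqrt{f_0f_{2h}}\ \exp\Big(\frac{h^2}2\sum_{t\le T}\langle b_+,A_t\rangle^2\Big).$$
Safe arms are orthogonal to $b_+$, so the exponent is $O(h^2L)=O(1)$ on $E$. By Cauchy–Schwarz,
$$\mathbb E_hX_3\le O(\tau)+O\big(\sqrt{\mathbb E_0X_3\cdot\mathbb E_{2h}X_3}\big).$$
Substituting (14) and (17) gives $\sqrt h=O\big(\tau+\sqrt{\tau(\sqrt h+\tau)}\big)$. Hence $\tau=\Omega(\sqrt h)=\Omega(L^{-1/4})$. ∎
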